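# A HYBRID INERTIAL ALGORITHM AND THE EXACT COST OF STRONG CONVERGENCE FOR EQUILIBRIUM PROBLEMS WITH A POTENTIAL

Claude

*Autonomous unpublished manuscript*

*We study solvable convex equilibrium problems in a real Hilbert space whose bifunction has a potential up to a quadratic error. A hybrid inertial algorithm converges strongly to the solution nearest the starting point, with error $o(n^{-2})$ in the potential. It keeps the worst-case bounds of the accelerated methods of Beck–Teboulle and Güler, delayed by an arbitrarily small fraction of one iteration. For convex minimization in infinite dimension, this delay is necessary. A deterministic gradient or fixed-step proximal method that meets the optimal bound at every iteration, for every initial distance, cannot always converge strongly.*

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:\mathcal H\times\mathcal H\to\mathbb R$ vanishes on the diagonal. The equilibrium problem asks for $x^*\in C$ with
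$$f(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{1}$$
Its solution set is written $EP(f,C)$. The choice $f(x,y)=\varphi(y)-\varphi(x)$ turns (1) into the minimization of $\varphi$ over $C$.

In 2008, Tran et al. [20] solved (1) by an extragradient method. Strong convergence of such methods can be forced by the hybrid projection of Haugazeau [10] and Nakajo and Takahashi [16]. Recently, Suparatulatorn [19] combined a hybrid projection with inertia and obtained strong convergence to the nearest solution for pseudomonotone Lipschitz-like bifunctions. Inertia is added for speed, but no rate is given there. We ask how much of the speed due to inertia is compatible with strong convergence.

For convex minimization this speed is known exactly. Let $t_0=0$ and $t_{n+1}=\frac12+\sqrt{t_n^2+\frac14}$, and let $R$ be the distance from the starting point to the solution set. In 1992, following Nesterov [17], Güler [9] gave an inertial method which, after $n$ proximal steps of size $\lambda$, satisfies
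$$\varphi(y_n)-\min\varphi\le \frac{R^2}{4\lambda t_n^2}. \tag{2}$$
Jang et al. [11] proved that no deterministic method has a better bound. The corresponding results for gradient methods are due to Kim and Fessler [14] and Drori [6]. FISTA [4] has a bound of the same form for composite problems. Its iterates converge weakly [5, 12], but it was shown in 2026 that they need not converge strongly [23]. Vanishing Tikhonov terms can combine strong convergence with fast decay of the values, see [1, 2, 13]. Those results concern the order of decay and, to our knowledge, do not retain the sharp bound.

This paper determines exactly what must be given up.

* Suppose that (1) is solvable, $f$ is convex and lower semicontinuous in its second variable, and $f$ has a potential in the sense of (C2) below. For any $\varepsilon\in(0,1)$, our algorithm converges strongly to the nearest solution and has error $o(n^{-2})$. It satisfies the accelerated bound with $t_n-\varepsilon$ in place of $t_n$ (Theorem 3.1). Since $t_{n+1}-t_n>\frac12$, the total delay is less than $2\varepsilon$ iterations.
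* Suppose that $\dim\mathcal H=\infty$ and $0<b_n<t_n$. A strongly convergent deterministic proximal method with step $\lambda$ can satisfy (2) with $b_n$ in place of $t_n$, for all $n$ and all solvable Lipschitz convex problems, if and only if $\inf_n(t_n-b_n)>0$. The bound (2) itself is impossible, and one explicit function defeats every method that meets it (Theorem 3.2 and Corollary 3.1).
* The same criterion holds for deterministic gradient methods on smooth convex functions (Theorem 3.3).

Fixed point problems behave differently. For nonexpansive mappings, Halpern's iteration is both exactly optimal [18] and strongly convergent [21].

## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, $P_K$ for the metric projection onto $K$, and $a_+=\max\{a,0\}$. The bifunction $f$ is called

(i) *cyclically monotone* if $f(w_1,w_2)+\dots+f(w_{k-1},w_k)+f(w_k,w_1)\le0$ for all $w_1,\dots,w_k\in\mathcal H$;

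(ii) *Lipschitz-like* if there are $c_1,c_2\ge0$ such that, for all $u,v,w\in\mathcal H$,
$$f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2 .$$

For $s\ge0$ put $T(s)=\frac12+\sqrt{s^2+\frac14}$, so that $t_{n+1}=T(t_n)$. The function $T$ is increasing and convex, $T\ge1$, and $T'(s)=(1+\frac1{4s^2})^{-1/2}<1$ for $s>0$. For $q\in[0,1]$,
$$T(s)^2-T(s)=s^2,\qquad s+\tfrac12<T(s)\le s+1,\qquad T(qs)\ge qT(s)+\tfrac{1-q}2. \tag{3}$$

For a proper lower semicontinuous convex function $\Phi$ and $\lambda>0$, the *Moreau envelope* is
$$\Phi^\lambda(x)=\min_y\left\{\Phi(y)+\tfrac1{2\lambda}\|x-y\|^2\right\}.$$
The minimum is attained at a unique point $\operatorname{prox}_{\lambda\Phi}x$.

**Lemma 2.1.** [3, Chapters 12 and 18] *We have $y=\operatorname{prox}_{\lambda\Phi}x$ if and only if $x-y\in\lambda\partial\Phi(y)$. The envelope $\Phi^\lambda$ is convex and has the same minimizers and minimum value as $\Phi$. Its gradient is $(I-\operatorname{prox}_{\lambda\Phi})/\lambda$ and is $1/\lambda$-Lipschitz. Conversely, every convex function with $1/\lambda$-Lipschitz gradient equals $\Phi^\lambda$ for some such $\Phi$.*

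**Lemma 2.2.** [22] *Let $\alpha_n,\omega_n\ge0$ and $\mu_n\in[0,1]$ satisfy $\alpha_n\le(1-\mu_n)\alpha_{n-1}+\omega_n$. If $\sum\mu_n=\infty$ and $\sum\omega_n<\infty$, then $\alpha_n\to0$.*

## 3. Main results

We work under the following conditions.

(C1) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in\mathcal H$.

(C2) There are a function $\varphi:\mathcal H\to\mathbb R$, called a *potential*, and a constant $c\ge0$ such that
$$f(x,y)\le\varphi(y)-\varphi(x)\le f(x,y)+c\|x-y\|^2\quad\text{for all }x,y\in\mathcal H.$$

(C3) $EP(f,C)\neq\emptyset$.

**Remark 3.1.** Condition (C2) holds exactly when $f$ is cyclically monotone and Lipschitz-like. It clearly implies both properties. Conversely, following Rockafellar's construction, let $\varphi(y)$ be the supremum of $f(0,w_1)+f(w_1,w_2)+\dots+f(w_k,y)$ over all finite chains. Then $\varphi(y)\le-f(y,0)$ and $f(x,y)\le\varphi(y)-\varphi(x)$. Moreover,
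$$\varphi(y)-\varphi(x)\le-f(y,x)\le f(x,y)+(c_1+c_2)\|x-y\|^2 .$$

---

**Algorithm 3.1**

**Initialization:** Choose $x_0\in\mathcal H$, $\varepsilon\in(0,1)$ and $\lambda>0$ with $2c\lambda\le1$. Put $\gamma=2-2c\lambda\in[1,2]$, $\tau_1=1-\varepsilon$ and $\tau_{k+1}=T(\tau_k)$. Set $y_0=x_0$, $s_0=\eta_0=r_0=0$ and $n:=1$.

**Iterative Steps:**

**Step 1.** Set $\sigma_n=T(s_{n-1})$ and $\rho_n=y_{n-1}+(x_{n-1}-y_{n-1})/\sigma_n$. Compute
$$y_n=\arg\min_{y\in C}\left\{\lambda f(\rho_n,y)+\tfrac12\|\rho_n-y\|^2\right\},$$
$$u_n=x_{n-1}+\gamma\sigma_n(y_n-\rho_n),\qquad D_n=\|u_n-x_0\|.$$
If $n=1$ and $y_1=x_0$, stop.

**Step 2.** If $D_n>r_{n-1}$, call $n$ a *reset* and put $\theta_n=\tau_n^2/\sigma_n^2$. Otherwise put
$$\theta_n=\min\left\{1,\ \max\left\{\frac{D_n^2+\eta_{n-1}}{2D_n^2},\ \frac{\tau_n^2}{(1+\kappa_{n-1})\sigma_n^2}\right\}\right\},$$
with $\theta_n=1$ if $D_n=0$.

**Step 3.** Compute
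$$x_n=x_0+\theta_n(u_n-x_0),\qquad s_n=\sqrt{\theta_n}\,\sigma_n,\qquad \eta_n=\theta_n\eta_{n-1}+\theta_n(1-\theta_n)D_n^2 .$$
At a reset put $r_n=2D_n$ and $\kappa_n=\min\{1,\eta_n/(500r_n^2)\}$. Otherwise put $r_n=r_{n-1}$ and $\kappa_n=\kappa_{n-1}$.

Increase $n$ by one and return to **Step 1**.

---

The potential is never evaluated. With $\theta_n\equiv1$, the iteration would be FISTA for $\gamma=1$ and Güler's method for $\gamma=2$. By (7) below, every solution lies in the half-space
$$C_n=\{w\in\mathcal H:\|u_n-w\|^2+\eta_{n-1}\le\|x_0-w\|^2\}.$$
The first entry of the maximum in Step 2 corresponds to $x_n=P_{C_n}x_0$. Thus $x_n$ moves from $u_n$ back towards the hybrid projection, and the second entry limits the loss of speed. A reset recovers this loss at the expense of $\eta_n$.

Lan [15] combined projections onto cuts with Nesterov's averaging. Rescaling an inequality such as (7) is used for a different purpose in [7].

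Let $\Phi$ equal $\varphi$ on $C$ and $+\infty$ elsewhere, and put $d_n=\rho_n-y_n$. Step 1 gives the convex combination
$$y_n=\Big(1-\frac1{\sigma_n}\Big)y_{n-1}+\frac1{\sigma_n}\Big[\Big(1-\frac1\gamma\Big)x_{n-1}+\frac1\gamma u_n\Big]. \tag{4}$$

**Lemma 3.1.** *Under (C1) and (C2), $\Phi$ is convex and lower semicontinuous, and $EP(f,C)=\arg\min\Phi$. For all $w\in\operatorname{dom}\Phi$,*
$$\lambda\big(\Phi(y_n)-\Phi(w)\big)\le\langle d_n,\rho_n-w\rangle-\frac\gamma2\|d_n\|^2. \tag{5}$$
*In particular, if the algorithm stops, then $x_0\in EP(f,C)$.*

*Proof.* By (C2), $\varphi=\sup_x\{\varphi(x)+f(x,\cdot)\}$, which is convex and lower semicontinuous. Also by (C2), every solution of (1) minimizes $\Phi$. Conversely, let $p$ minimize $\Phi$. For $y\in C$ and $0<t<1$,
$$tf(p,y)\ge f(p,p+t(y-p))\ge-ct^2\|y-p\|^2 .$$
Dividing by $t$ and letting $t\to0$ gives $f(p,y)\ge0$.

By Lemma 2.1, $\lambda(f(\rho_n,y_n)-f(\rho_n,w))\le\langle d_n,y_n-w\rangle$ for $w\in C$. By (C2),
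$$\varphi(y_n)-\varphi(w)\le f(\rho_n,y_n)-f(\rho_n,w)+c\|d_n\|^2.$$
These two inequalities give (5). □

**Lemma 3.2.** *Assume (C1) and (C2). For any positive parameters $\theta_n$, all $n\ge1$ and all $w\in\operatorname{dom}\Phi$,*
$$2\gamma\lambda s_n^2\big(\Phi(y_n)-\Phi(w)\big)+\|x_n-w\|^2+\eta_n\le\|x_0-w\|^2, \tag{6}$$
$$2\gamma\lambda\sigma_n^2\big(\Phi(y_n)-\Phi(w)\big)+\|u_n-w\|^2+\eta_{n-1}\le\|x_0-w\|^2. \tag{7}$$

*Proof.* Let $w'=(1-1/\sigma_n)y_{n-1}+w/\sigma_n$. This point lies in $\operatorname{dom}\Phi$; for $n=1$ it equals $w$, because $\sigma_1=1$. By (5),
$$2\gamma\lambda\big(\Phi(y_n)-\Phi(w')\big)\le\|\rho_n-w'\|^2-\|\rho_n-\gamma d_n-w'\|^2=\frac{\|x_{n-1}-w\|^2-\|u_n-w\|^2}{\sigma_n^2}.$$
For $n=1$ this is (7). For $n\ge2$, convexity and $\sigma_n^2-\sigma_n=s_{n-1}^2$ yield
$$2\gamma\lambda\sigma_n^2\big(\Phi(y_n)-\Phi(w)\big)+\|u_n-w\|^2\le2\gamma\lambda s_{n-1}^2\big(\Phi(y_{n-1})-\Phi(w)\big)+\|x_{n-1}-w\|^2 .$$
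Hence (6) at $n-1$ implies (7) at $n$.

For $\theta\in\mathbb R$ and $x=x_0+\theta(u-x_0)$ we have the identity
$$\theta\big(\|x_0-w\|^2-\|u-w\|^2\big)=\|x_0-w\|^2-\|x-w\|^2-\theta(1-\theta)\|u-x_0\|^2. \tag{8}$$
Multiplying (7) by $\theta_n$ therefore gives (6) at $n$. □

**Lemma 3.3.** *Assume (C1) and (C2). Let $n\ge2$ and $0<\theta_{n-1}\le2$. If $x_{n-2},x_{n-1},y_{n-1},u_{n-1}$ are within distance $r$ of $x_0$, then $D_n\le21r$.*

*Proof.* Put $h=\rho_n-y_{n-1}$, so that $\rho_{n-1}-y_n=d_{n-1}-h+d_n$. Add (5) at $n$ with $w=y_{n-1}$ to (5) at $n-1$ with $w=y_n$. Since $\gamma\ge1$,
$$0\le\langle d_n,h\rangle-\tfrac12\|d_n\|^2+\langle d_{n-1},d_n-h\rangle+\tfrac12\|d_{n-1}\|^2 .$$
Equivalently, $\|d_n-h-d_{n-1}\|^2\le\|h\|^2+2\|d_{n-1}\|^2$. Hence
$$\|d_n\|\le2\|h\|+(1+\sqrt2)\|d_{n-1}\|.$$
Also $\sigma_n\le1+s_{n-1}\le(1+\sqrt2)\sigma_{n-1}$. It follows that
$$\|u_n-x_{n-1}\|=\gamma\sigma_n\|d_n\|\le4\|x_{n-1}-y_{n-1}\|+(1+\sqrt2)^2\|u_{n-1}-x_{n-2}\|\le20r,$$
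and so $D_n\le21r$. □

**Theorem 3.1.** *Assume (C1)–(C3), and let $p=P_{EP(f,C)}x_0$ and $R=\|x_0-p\|$. Either Algorithm 3.1 stops at $x_0=p$, or*
$$\varphi(y_n)-\varphi(p)\le\frac{R^2}{2\gamma\lambda(t_n-\varepsilon)^2}\quad\text{for all }n\ge1, \tag{9}$$
*both $\{x_n\}$ and $\{y_n\}$ converge strongly to $p$, and $n^2(\varphi(y_n)-\varphi(p))\to0$.*

*Proof.* Suppose that the algorithm does not stop, and write $q_n=(1+\kappa_n)^{-1/2}$. We proceed in four claims.

**Claim 1.** For every $n\ge1$ we have $0<\theta_n\le2$, $0<\kappa_n\le1$ and
$$\eta_n\ge500\kappa_nr_n^2,\qquad q_n\tau_n\le s_n\le\tau_n. \tag{10}$$
Moreover, $x_k,y_k,u_k$ are within distance $r_n$ of $x_0$ for $1\le k\le n$.

The index $1$ is a reset, with $\theta_1=(1-\varepsilon)^2$. Thus $\eta_1>0$ and $s_1=\tau_1$, and the claim for $n=1$ follows from Step 3 and (4). Suppose that it holds for $n-1$. By (3),
$$q_{n-1}\tau_n+\tfrac12(1-q_{n-1})\le\sigma_n\le\tau_n. \tag{11}$$

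If $n$ is a reset, then $s_n=\tau_n$ and $1\le\theta_n\le1+\kappa_{n-1}$. Lemma 3.3 gives
$$\eta_n=\theta_n\big(\eta_{n-1}-(\theta_n-1)D_n^2\big)\ge(500-441)\kappa_{n-1}r_{n-1}^2>0.$$
Hence (10) holds by the definition of $\kappa_n$. Also $\|x_n-x_0\|\le2D_n=r_n$ and $r_n>2r_{n-1}$.

If $n$ is not a reset, then $q_n^2\tau_n^2/\sigma_n^2\le\theta_n\le1$. This gives the bounds on $s_n$, and $\|x_n-x_0\|\le D_n\le r_n$. We show that
$$\eta_n-\eta_{n-1}\ge\frac{1-q_n}{4\sigma_n}\big(D_n-\sqrt{\eta_{n-1}}\big)_+^2. \tag{12}$$
Put $E=D_n^2-\eta_{n-1}$. If $E\le0$, then $\theta_n=1$ and both sides vanish. If $E>0$, Step 2 and (11) give $\theta_nD_n^2-\eta_{n-1}\ge E/2$ and
$$1-\theta_n\ge\min\left\{\frac{E}{2D_n^2},\frac{1-q_n}{2\sigma_n}\right\}\ge\frac{(1-q_n)E}{2\sigma_nD_n^2}.$$
Now (12) follows, because $\eta_n-\eta_{n-1}=(1-\theta_n)(\theta_nD_n^2-\eta_{n-1})$ and $E/D_n\ge D_n-\sqrt{\eta_{n-1}}$. In particular, (10) holds.

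In both cases (4) places $y_n$ in the required ball. This proves Claim 1.

**Claim 2.** Inequality (9) holds.

Let $1\le\theta\le1+\eta_n/r_n^2$ and $x=x_0+\theta(x_n-x_0)$. Then $\eta_n-(\theta-1)\|x_n-x_0\|^2\ge0$. Multiplying (6) by $\theta$ and using (8), we get
$$2\gamma\lambda\theta s_n^2\big(\Phi(y_n)-\Phi(p)\big)+\|x-p\|^2\le R^2. \tag{13}$$
By (10) we may take $\theta=\tau_n^2/s_n^2$. Since $T$ is increasing and $1$-Lipschitz, $t_n-\varepsilon\le\tau_n\le t_n$. Claim 2 follows.

**Claim 3.** There are finitely many resets, $\eta_n$ converges to some $\eta\le R^2$, and $\limsup\|y_n-x_0\|\le\sqrt\eta$.

By (7), $\|u_n-p\|\le R$. Hence $r_n\le4R$. Since $r_1>0$ and every later reset at least doubles $r_n$, there is a last reset $N$.

For $n\ge N$, the number $q_n=q<1$ is constant, and $\eta_n$ is nondecreasing. By (6), its limit $\eta$ is at most $R^2$. Consider the convex function $\psi(z)=(\|z-x_0\|-\sqrt\eta)_+^2$. By (12),
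$$\sum_n\psi(u_n)/\sigma_n<\infty.$$
For $n\ge N+2$ we have $\psi(x_{n-1})\le\psi(u_{n-1})$, and (11) gives $q\sigma_{n-1}\le\sigma_n\le n$. So (4) yields
$$\psi(y_n)\le\Big(1-\frac1{\sigma_n}\Big)\psi(y_{n-1})+\frac{\psi(u_{n-1})}{q\sigma_{n-1}}+\frac{\psi(u_n)}{\sigma_n}.$$
By Lemma 2.2, $\psi(y_n)\to0$, which proves Claim 3.

**Claim 4.** $y_n\to p$, $x_n\to p$ and $n^2(\Phi(y_n)-\Phi(p))\to0$.

By Claim 2 and weak lower semicontinuity, every weak cluster point of the bounded sequence $\{y_n\}$ minimizes $\Phi$. By Claim 3, it lies within distance $\sqrt\eta\le R$ of $x_0$. It therefore equals $p$, and $\eta=R^2$. Thus $y_n\rightharpoonup p$ and $\|y_n-x_0\|\to\|p-x_0\|$, so $y_n\to p$. Finally, (6) gives
$$2\gamma\lambda s_n^2\big(\Phi(y_n)-\Phi(p)\big)+\|x_n-p\|^2\le R^2-\eta_n\to0,$$
and $s_n\ge q(n-1)/2$ for $n\ge N$. □

**Remark 3.2.** The proof uses $f$ only through (5). It applies to any proper lower semicontinuous convex $\Phi$ with a minimizer, and any rule $\rho_n\mapsto y_n$ satisfying (5) with $\gamma\in[1,2]$. An example is $y_n=\operatorname{prox}_{\lambda\Phi}\rho_n$ with $\gamma=2$.

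**Remark 3.3.** Let $F$ and $G$ be continuous and convex, with $\nabla F$ being $L$-Lipschitz. Then $f(x,y)=\langle\nabla F(x),y-x\rangle+G(y)-G(x)$ satisfies (C2) with $\varphi=F+G$ and $c=L/2$. Take $\lambda=1/L$ and $\varepsilon=1/10$. Then $t_n-\varepsilon\ge(n+1)/2$ for $n\ge2$. By (9), and by (7) for $n=1$, the usual FISTA bound $2LR^2/(n+1)^2$ holds without any loss.

We now show that the delay $\varepsilon$ is necessary. Let $\dim\mathcal H=\infty$, and fix $x_0$ and $\lambda$. Let $\mathcal F$ be the class of Lipschitz convex functions on $\mathcal H$ that attain their minimum. For $\varphi\in\mathcal F$ and $C=\mathcal H$, the bifunction $\varphi(y)-\varphi(x)$ satisfies (C1)–(C3) with $c=0$.

A *proximal method* is any deterministic rule of the following kind. At step $n$ it chooses a query $\rho_n\in\mathcal H$ from the earlier answers. It receives the answer $(y_n,\varphi(y_n))$, where $y_n=\operatorname{prox}_{\lambda\varphi}\rho_n$. It then chooses an output $v_n\in\mathcal H$ from the first $n$ answers. The method *guarantees* a nonnegative sequence $\{b_n\}$ if
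$$4\lambda b_n^2\big(\varphi(v_n)-\min\varphi\big)\le\operatorname{dist}(x_0,\arg\min\varphi)^2\quad\text{for all }\varphi\in\mathcal F,\ n\ge1. \tag{14}$$

Let $e_0,e_1,\dots$ be orthonormal. After scaling $\varphi$ and translating, we may assume that $\lambda=\frac12$ and $x_0=e_0$. We do so in the next two lemmas. The first constructs an infinite run of Güler's method.

**Lemma 3.4.** *There are vectors $z_n,\bar y_n$ in the closed unit ball, with $z_0=\bar y_0=x_0$, and vectors $g_n$ and numbers $\beta_n,\nu_n>0$ for $n\ge1$, with the following properties.*

(a) *The point $\bar\rho_n=\bar y_{n-1}+(z_{n-1}-\bar y_{n-1})/t_n$ equals $\bar y_n+g_n/2$.*

(b) *$\langle g_k,\bar y_n\rangle\le\nu_n$ for all $k,n\ge1$, with equality for $k=n$.*

(c) *$\langle g_k,z_n\rangle=-\beta_n$ for $1\le k\le n$, and $\|z_n-x_0\|^2=2t_n^2(\nu_n+\beta_n)\le2$.*

(d) *$\nu_k-\nu_n\ge\|\bar y_k-\bar y_n\|/(8t_n^2)$ for $1\le k\le n$.*

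(e) *$\bar y_n\rightharpoonup0$, $\|\bar y_n\|>\frac13$, $t_n^2\nu_n\to\frac14$ and $t_n\|g_n\|\to0$.*

*Proof.* For $n\ge1$ put
$$a_n=t_n^{-2},\quad S_n=\sum_{k\ge n}a_k(a_k-a_{k+1}),\quad \zeta_n=t_n^4S_n,\quad\beta_n=t_n^2S_n,\quad\nu_n=\frac{1-\zeta_n}{2t_n^2}.$$
The $k$th term of $S_n$ is $a_k^2-a_{k+1}^2$ times $a_k/(a_k+a_{k+1})$. This factor lies in $(\frac12,1)$ and tends to $\frac12$. Hence $\frac12<\zeta_n<1$ and $\zeta_n\to\frac12$.

Using $t_{n+1}^2-t_n^2=t_{n+1}$, we compute $\beta_n-\beta_{n+1}$ in two ways:
$$\beta_n-\beta_{n+1}=t_{n+1}^2(S_n-S_{n+1})-t_{n+1}S_n=2t_{n+1}a_n\nu_n>0, \tag{15}$$
$$\beta_n-\beta_{n+1}=t_n^2(S_n-S_{n+1})-t_{n+1}S_{n+1}=a_n-a_{n+1}-t_{n+1}S_{n+1}.$$
Since $2\nu_n=a_n-\beta_n$, the second formula gives
$$\nu_n-\nu_{n+1}=\tfrac12t_{n+1}S_{n+1}>\frac1{4t_{n+1}^3}. \tag{16}$$

With the convention $S_0^{-1}=0$, define
$$z_n=\beta_n\sum_{k=1}^n\big(S_k^{-1}-S_{k-1}^{-1}\big)^{1/2}e_k,\qquad g_n=\frac{z_{n-1}-z_n}{t_n},\qquad \bar y_n=\frac1{t_n^2}\sum_{k=1}^nt_k\frac{z_{k-1}+z_k}2 .$$
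Then
$$\langle z_k,z_n\rangle=t_k^2\beta_n\quad(0\le k\le n,\ n\ge1), \tag{17}$$
$$t_n^2\bar y_n=t_{n-1}^2\bar y_{n-1}+\tfrac12t_n(z_{n-1}+z_n). \tag{18}$$
In particular $\|z_n\|^2=\zeta_n$, where $\zeta_0=1$, and $\bar y_n$ is a convex combination of the $z_k$. Equation (18) gives (a). Equation (17) gives (c), since $\|z_n-x_0\|^2=1+\zeta_n$. By (18), $\|\bar y_k-\bar y_{k-1}\|\le2/t_k$, so summing (16) gives (d).

For $j\ge n\ge1$, (17) and a telescoping sum give $\langle\bar y_n,z_j\rangle=t_n^2\beta_j/2$. By (15) and (16),
$$\langle g_{j+1},\bar y_n\rangle=t_n^2a_j\nu_j\le\nu_n,$$
with equality for $j=n$. This proves (b) for $k>n$. The equality case and (18) give
$$t_n^2\langle g_n,\bar y_n\rangle=\tfrac12(1-\zeta_{n-1})+\tfrac12(\zeta_{n-1}-\zeta_n)=t_n^2\nu_n .$$
For $k<n$ we use induction on $n$. By (18) and (c),
$$t_n^2\langle g_k,\bar y_n\rangle\le\tfrac12(1-\zeta_{n-1})-\tfrac12t_n\beta_n\le\tfrac12(1-\zeta_n)=t_n^2\nu_n,$$
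because $\zeta_n=t_{n-1}^2\beta_n+t_n\beta_n\le\zeta_{n-1}+t_n\beta_n$. This proves (b).

Since $\beta_n\to0$, we have $z_n\rightharpoonup0$, and hence $\bar y_n\rightharpoonup0$. Also $\|\bar y_n\|\ge\langle\bar y_n,z_n\rangle/\|z_n\|=\sqrt{\zeta_n}/2>\frac13$. Finally, $t_n^2\nu_n=(1-\zeta_n)/2\to\frac14$ and
$$t_n^2\|g_n\|^2=\zeta_{n-1}+\zeta_n-2\zeta_nt_{n-1}^2/t_n^2\to0 .$$
This proves (e). □

Call $\varphi\in\mathcal F$ *polyhedral* if it is the maximum of finitely many continuous affine functions. Their gradients are its *slopes*. The next lemma adds a piece in a direction that the method has not seen, as is usual in lower complexity bounds.

**Lemma 3.5.** *Run a proximal method for $n\ge0$ steps on a polyhedral $\varphi$ with minimizer $w$ and minimum $m$. Let $K>0$. Let $\ell$ be a continuous affine function with gradient $h$ such that $\ell(y_k)\le\varphi(y_k)$ for $1\le k\le n$. Then there is a polyhedral $\tilde\varphi$ with the same first $n$ answers, the same minimum $m$, and a minimizer $\tilde w$ satisfying*
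$$\|\tilde w-x_0\|^2=\|w-x_0\|^2+(\ell(w)-m)^2/K^2. \tag{19}$$
*Moreover:*

(i) *if $n\ge1$, then $\tilde\varphi(v_n)\ge\ell(v_n)$ and $\tilde\varphi^\lambda(v_n)\ge\ell(v_n)-(K^2+\|h\|^2)/4$;*

(ii) *if $\langle h,g\rangle\le K^2$ for every slope $g$ of $\varphi$, then the next answer for $\tilde\varphi$ satisfies*
$$\tilde\varphi(y_{n+1})\ge\ell(\rho_{n+1})-(K^2+\|h\|^2)/2 .$$

*Proof.* Choose a unit vector $e$ orthogonal to the slopes of $\varphi$, to $h,x_0,w,y_1,\dots,y_n,\rho_{n+1}$, and to $v_n$ if $n\ge1$. Put
$$\tilde\varphi=\max\{\varphi,\ \ell+K\langle e,\cdot\rangle\},\qquad\tilde w=w-\frac{\ell(w)-m}{K}\,e .$$
Then $\tilde\varphi\ge\varphi$, with equality at $y_1,\dots,y_n$. So the first $n$ answers are unchanged, and hence so are $v_n$ and $\rho_{n+1}$. Also $\tilde\varphi(\tilde w)=m$, and (19) holds.

The new piece has gradient $\tilde g=h+Ke$, and passing to its envelope subtracts $\|\tilde g\|^2/4$. This gives (i).

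For (ii), Lemma 2.1 shows that $2(\rho_{n+1}-y_{n+1})$ is a convex combination of $\tilde g$ and the slopes of $\varphi$. Thus $\langle\tilde g,\rho_{n+1}-y_{n+1}\rangle\le\|\tilde g\|^2/2$. Evaluating the new piece at $y_{n+1}$ gives (ii). □

**Theorem 3.2.** *Let $\dim\mathcal H=\infty$, $x_0\in\mathcal H$ and $\lambda>0$. There is $\varphi_*\in\mathcal F$ with the following property. If a proximal method guarantees $\{b_n\}$ and $\liminf(t_n-b_n)\le0$, then its outputs on $\varphi_*$ do not converge strongly, and $\varphi_*(v_n)-\min\varphi_*$ is not $o(n^{-2})$. This applies in particular when $b_n=t_n$.*

*Proof.* Use the normalization above, put $\nu_0=0$ and $\beta_0=1$, and define
$$\varphi_*=\sup_{k\ge1}\langle g_k,\cdot\rangle,\qquad\varphi_n=\max\{-\beta_n,\langle g_1,\cdot\rangle,\dots,\langle g_n,\cdot\rangle\},\qquad\Delta_n=\nu_n+\beta_n .$$
Since $g_k\to0$, we have $\varphi_*\in\mathcal F$ and $\min\varphi_*=\varphi_*(0)=0$.

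By Lemma 3.4(a) and (b), the query $\bar\rho_k$ has the answer $(\bar y_k,\nu_k)$, both for $\varphi_*$ and for every $\varphi_n$ with $n\ge k$. By (c), $z_n$ minimizes $\varphi_n$, with value $-\beta_n$, and $\|z_n-x_0\|^2=2t_n^2\Delta_n$. This is also true for $n=0$.

Call a pair $(n,s)$ with $s\ge0$ *hard* if there are a polyhedral $\varphi$, a minimizer $w$ and $\Delta>0$ such that the run of the method on $\varphi$ satisfies
$$\varphi(y_k)\ge\min\varphi+\Delta\quad(1\le k\le n),\qquad\|w-x_0\|^2\le2s^2\Delta .$$
The first claim is a version of the known lower bounds in [8, 11].

**Claim 1.** If $(n,s)$ is hard, then so is $(n+1,T(s))$. If also $n\ge1$, then $b_n\le s$.

Let $\sigma=T(s)$. Apply Lemma 3.5 with $\ell\equiv\min\varphi+\Delta$ and $K^2=\Delta/\sigma$. By (ii), the first $n+1$ values exceed the minimum by at least $\tilde\Delta=\Delta(1-\frac1{2\sigma})$. By (19) and (3),
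$$\|\tilde w-x_0\|^2\le(2s^2+\sigma)\Delta=2\sigma^2\tilde\Delta .$$
So $(n+1,\sigma)$ is hard. For the same $\ell$ and arbitrary $K$, (i) and (14) give $2b_n^2\Delta\le2s^2\Delta+\Delta^2/K^2$. Letting $K\to\infty$ proves Claim 1.

**Claim 2.** We have $t_n-b_n\to0$ along a subsequence, and no pair $(n,s)$ with $s<t_n$ is hard.

The zero function shows that $(0,0)$ is hard. Hence $b_n\le t_n$ for all $n$, which gives the subsequence. Suppose that $(n,s)$ is hard with $s<t_n$. Increasing $s$ if necessary, assume $s>0$. By Claim 1, (3) and the convexity of $T$, for all $N\ge n$,
$$t_N-b_N\ge T^{N-n}(t_n)-T^{N-n}(s)\ge(t_n-s)\prod_{k\ge0}T'(s+k/2)>0 .$$
Here $T^j$ is the $j$th iterate of $T$. The product is positive because $1-T'(s+k/2)=O(k^{-2})$. This contradicts the hypothesis.

**Claim 3.** On $\varphi_*$, the method makes the queries $\rho_n=\bar\rho_n$ for all $n$.

Otherwise, let $n$ be the first index with $\xi=\rho_n-\bar\rho_n\ne0$. The method makes the same first $n$ queries on $\varphi_{n-1}$. Put $\Delta=\Delta_{n-1}$ and $B=\langle\xi,\bar\rho_n-\bar y_{n-1}\rangle$. Apply Lemma 3.5 to $\varphi_{n-1}$ after $n-1$ steps, with
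$$w=z_{n-1},\qquad\ell=\nu_{n-1}+\alpha\langle\xi,\cdot-\bar y_{n-1}\rangle,\qquad K^2=\Delta/t_n .$$
For small $\alpha>0$, Lemma 3.4(d) shows that $\ell$ is admissible, and the hypothesis of (ii) holds. The $n$th value then exceeds the minimum by at least
$$\tilde\Delta=\Delta\Big(1-\frac1{2t_n}\Big)+\alpha\big(B+\|\xi\|^2\big)-\frac{\alpha^2}2\|\xi\|^2 .$$
For small $\alpha$ we have $0<\tilde\Delta<\Delta$, so the same is true of the earlier values.

Since $\ell(w)+\beta_{n-1}=\Delta+\alpha t_nB$, equation (19) gives
$$\|\tilde w-x_0\|^2=2t_{n-1}^2\Delta+\frac{t_n}{\Delta}(\Delta+\alpha t_nB)^2=2t_n^2\tilde\Delta-2\alpha t_n^2\|\xi\|^2+O(\alpha^2).$$
Thus $(n,s)$ is hard for some $s<t_n$, contrary to Claim 2.

**Claim 4.** Along the subsequence of Claim 2, the outputs on $\varphi_*$ satisfy $\|v_n-\bar y_n\|=O(1/n)$.

By Claim 3, the first $n$ answers for $\varphi_*$ and $\varphi_n$ agree. Choose $h$ with $\|h\|=1/(8t_n^2)$ and $\langle h,v_n-\bar y_n\rangle=\|h\|\,\|v_n-\bar y_n\|$. Apply Lemma 3.5 to $\varphi_n$ with
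$$w=z_n,\qquad\ell=\nu_n+\langle h,\cdot-\bar y_n\rangle,\qquad K^2=t_n^{-3}.$$
Lemma 3.4(d) shows that $\ell$ is admissible. By (c), $\Delta_n\le t_n^{-2}$, so $|\ell(w)+\beta_n|\le2t_n^{-2}$. Now (i), (14) and (19) give
$$2b_n^2\Big(\Delta_n+\frac{\|v_n-\bar y_n\|}{8t_n^2}\Big)\le2t_n^2\Delta_n+\frac4{t_n}. \tag{20}$$
Along the subsequence, $(t_n^2-b_n^2)\Delta_n=o(1/n)$ and $b_n/t_n\to1$. Claim 4 follows.

By Lemma 3.4(e), along this subsequence $v_n\rightharpoonup0$ and $\liminf\|v_n\|\ge\frac13$. Hence $\{v_n\}$ does not converge strongly. Along the same subsequence,
$$\varphi_*(v_n)\ge\langle g_n,v_n\rangle\ge\nu_n-\|g_n\|\,\|v_n-\bar y_n\|=\frac{1+o(1)}{4t_n^2}. \tag{21}$$
This completes the proof. □

Theorem 3.1 with $c=0$ and Theorem 3.2 give the following criterion.

**Corollary 3.1.** *Let $\dim\mathcal H=\infty$ and $0\le b_n<t_n$ for all $n\ge1$. The following are equivalent.*

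(i) *$\inf_n(t_n-b_n)>0$.*

(ii) *Some proximal method guarantees $\{b_n\}$ and converges strongly for every $\varphi\in\mathcal F$.*

(iii) *Some proximal method guarantees $\{b_n\}$ and has error $o(n^{-2})$ for every $\varphi\in\mathcal F$.*

*When they hold, one method has both properties and converges to the minimizer nearest $x_0$.*

Finally, consider convex functions $F$ that have an $L$-Lipschitz gradient and a minimizer. A *gradient method* is defined like a proximal method, with the answer $(F(\rho_n),\nabla F(\rho_n))$. It *guarantees* $\{b_n\}$ if, for all such $F$ and all $n\ge1$,
$$F(v_n)-\min F\le\frac{L\operatorname{dist}(x_0,\arg\min F)^2}{2\,T(\sqrt2\,b_n)^2}. \tag{22}$$
The choice $b_n=t_n$ is the optimal bound of [6, 14].

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$, some gradient method guarantees $\{t_n-\varepsilon\}$, always converges strongly to the minimizer nearest $x_0$, and always has error $o(n^{-2})$.*

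*If $\dim\mathcal H=\infty$, there is one such function $F$ on which every gradient method that guarantees some $\{b_n\}$ with $\liminf(t_n-b_n)\le0$ neither converges strongly nor has error $o(n^{-2})$.*

*Proof.* Put $\lambda=1/L$, and write $F=\Phi^\lambda$ by Lemma 2.1. Run Algorithm 3.1 as in Remark 3.2, with $\gamma=2$ and
$$y_n=\rho_n-\lambda\nabla F(\rho_n)=\operatorname{prox}_{\lambda\Phi}\rho_n.$$
If it stops, output $x_0$ forever. Otherwise let $\sigma=T(\sqrt2\,\tau_n)$, and distinguish two cases.

If $2(1+\eta_n/r_n^2)s_n^2\ge\sigma^2$, output $v_n=y_n$. Since $F\le\Phi$, (13) gives $2\lambda\sigma^2(F(v_n)-F(p))\le R^2$.

If not, take the point $x$ in (13) for $\theta=\tau_n^2/s_n^2$, and output $v_n=y_n+(x-y_n)/\sigma$. With $w=y_n+(p-y_n)/\sigma$, we have $F(v_n)\le\Phi(w)+\|v_n-w\|^2/(2\lambda)$. By convexity and $\sigma^2-\sigma=2\tau_n^2$,
$$2\lambda\sigma^2\big(F(v_n)-F(p)\big)\le4\lambda\tau_n^2\big(\Phi(y_n)-\Phi(p)\big)+\|x-p\|^2\le R^2 .$$

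So the method guarantees $\{\tau_n\}$, and hence $\{t_n-\varepsilon\}$. After the last reset, $\kappa_n=\kappa>0$ is constant, and (10) gives
$$(1+\eta_n/r_n^2)s_n^2\ge\frac{1+500\kappa}{1+\kappa}\,\tau_n^2.$$
Since $\sigma^2/(2\tau_n^2)\to1$, the first case occurs for all large $n$. Theorem 3.1 now proves the first assertion.

For the second, normalize $L=2$, so that $\lambda=\frac12$. By Lemma 2.1, a gradient method applied to $\varphi^\lambda$ is a proximal method applied to $\varphi$. The proof of Theorem 3.2 used (14) in two places, and we replace it by (22) in each.

In Claim 1, to prove $b_n\le s$, take $\sigma=T(\sqrt2\,s)$ and $K^2=2\Delta/\sigma$. Lemma 3.5 gives
$$\tilde\varphi^\lambda(v_n)-\min\tilde\varphi\ge\Delta\Big(1-\frac1{2\sigma}\Big),\qquad\|\tilde w-x_0\|^2\le\Big(2s^2+\frac\sigma2\Big)\Delta=\sigma^2\Delta\Big(1-\frac1{2\sigma}\Big).$$
By (22), $T(\sqrt2\,b_n)\le\sigma$, that is, $b_n\le s$.

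In Claim 4, use the envelope bound in Lemma 3.5(i) and $T(\sqrt2\,b_n)^2\ge2b_n^2$. Then (20) holds with an extra term $O(1/t_n)$ on the right, and the conclusion is unchanged.

Finally, replacing $\varphi_*$ by $\varphi_*^\lambda$ lowers the bound in (21) by $\|g_n\|^2/4=o(t_n^{-2})$. Thus $F=\varphi_*^\lambda$ has the required property. □

## 4. Conclusions

Under (C1)–(C3), a limited hybrid projection makes the accelerated inertial iteration converge strongly to the nearest solution. The worst-case cost is an arbitrarily small fraction of one iteration. For deterministic proximal and gradient methods in infinite dimension, whose bounds hold for every initial distance, this cost cannot be zero and cannot tend to zero.

The results require a potential, so they do not cover all pseudomonotone bifunctions. They also give no rate for the convergence in norm. Whether a delay is still necessary when the initial distance is known to the method is left open.
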